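# A Correction and a Short Convergence Proof for a Hybrid Algorithm for Ky Fan Inequalities and Common Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Onjai-uea and Phuengrattana stated a strong convergence theorem for an algorithm that seeks a common solution of a Ky Fan inequality, a variational inequality and two fixed point problems in a Hilbert space. We show by a one-dimensional example that the theorem is false as stated. We then give a short, self-contained proof that, under its hypotheses, its conclusion holds exactly when certain weak cluster points of the iterates are fixed by the demicontractive mapping $T$. In particular, the conclusion holds if one also assumes that $I-T$ is demiclosed at zero and that the viscosity parameters $\sigma_n$ and the relaxation parameters $\mu_n$ satisfy $\sigma_n/\mu_n\to0$. Neither of these two assumptions can be omitted.

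*Key words and phrases:* Ky Fan inequality; extragradient method; viscosity approximation; demicontractive mapping; counterexample.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given $f:C\times C\to\mathbb R$ with $f(x,x)=0$ on $C$, the Ky Fan inequality [5] asks for $x^*\in C$ with

$$f(x^*,y)\ge0,\quad\forall y\in C.\tag{1.1}$$

We write $Sol(f,C)$ for its solution set. The choice $f(x,y)=\langle Ax,y-x\rangle$, with $A:C\to H$, gives a variational inequality, whose solution set is written $VI(A,C)$.

In 1976, Korpelevich [10] introduced the extragradient method for monotone Lipschitz variational inequalities. In 2008, Quoc, Muu and Nguyen [16] carried it over to (1.1), with the basic step

$$\begin{cases}
w=\operatorname*{argmin}_{y\in C}\big[\lambda f(x,y)+\tfrac12\|y-x\|^2\big],\\
z=\operatorname*{argmin}_{y\in C}\big[\lambda f(w,y)+\tfrac12\|y-x\|^2\big].
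\end{cases}\tag{1.2}$$

In 2013, Anh [1] and Vahidi, Latif and Eslamian [18] combined this step with fixed point iterations.

In 2019, Onjai-uea and Phuengrattana [14] proposed algorithm (3.1) below. It couples (1.2) with a demicontractive mapping $T$, a multi-valued mapping $S$, an inverse strongly monotone mapping $B$ and Moudafi's viscosity step [13]. Their main result [14, Theorem 3.1] asserts strong convergence to a common solution.

**That theorem is false, so it cannot be proved as stated.** In Example 5.1 all its hypotheses hold and the only common solution is $0$, yet every iterate equals $4/5$. The reason is that $T$ enters with a weight $\mu_n\to0$, which may be too small to compete with the viscosity weight $\sigma_n$. A related effect is known for Halpern's iteration from García-Falset et al. [6] and Aoyama [2, Theorem 4.1].

In this paper we prove what remains true. Theorem 3.1 assumes no more than [14] and gives a necessary and sufficient condition on the iterates for the asserted convergence. It therefore covers every instance in which the assertion is correct. Theorem 3.2 verifies that condition when $I-T$ is demiclosed at zero and $\sigma_n/\mu_n\to0$.

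The argument in [14] splits into two cases by means of Maingé's lemma [11]. Known ways of shortening such arguments move this work into a lemma on real sequences, as in Saejung and Yotkaew [17], He and Yang [8] and, in finite dimensions, Barros et al. [4]. Another way is to invoke a general convergence theorem, such as that of Aoyama and Kohsaka [3]. Our proof needs neither the two cases nor any of these results. We collect all residuals in one number $r_n$ and keep $-r_n/\sigma_n$ inside the error term of the main recursion. Wherever that error term is positive, the residuals are then automatically small.

The ingredients are not new. Lemma 2.3 is the estimate of [16] with one more term retained, Lemma 2.4 is a form of Opial's argument [15], and the last lines of the main proof are the elementary case of Xu's lemma [19]. We also recall the device of keeping a residual inside the error term from work of H.-K. Xu, Y. Yao and their coauthors on split feasibility problems, and we claim no priority for it.

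## 2. Preliminaries and Useful Lemmas

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. The metric projection onto $C$ is nonexpansive, and for $y\in C$,

$$y=P_Cx\iff\langle x-y,p-y\rangle\le0,\quad\forall p\in C.\tag{2.1}$$

For weights $\theta_i\ge0$ with sum $1$, expanding the squares gives

$$\Big\|\sum_i\theta_i\xi_i\Big\|^2=\sum_i\theta_i\|\xi_i\|^2-\sum_{i<j}\theta_i\theta_j\|\xi_i-\xi_j\|^2.\tag{2.2}$$

Let $KC(C)$ be the family of nonempty compact convex subsets of $C$, with the Hausdorff metric $\mathcal H$. For $T:C\to C$ and $S:C\to KC(C)$, put $F(T)=\{x:Tx=x\}$ and $F(S)=\{x:x\in Sx\}$.

**Definition 2.1.**

(i) $T$ is *demicontractive* [9] with coefficient $\kappa\in[0,1)$ if $F(T)\neq\emptyset$ and
$$\|Tx-p\|^2\le\|x-p\|^2+\kappa\|x-Tx\|^2,\quad\forall x\in C,\ p\in F(T).$$

(ii) $I-T$ is *demiclosed at zero* if $z_n\rightharpoonup x$ and $z_n-Tz_n\to0$ imply $Tx=x$.

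(iii) $S$ is *quasi-nonexpansive* if $F(S)\ne\emptyset$ and $\mathcal H(Sx,Sp)\le\|x-p\|$ for all $x\in C$, $p\in F(S)$.

(iv) $S$ satisfies *condition (E)* (cf. [7]) if, for some $\nu\ge1$,
$$\operatorname{dist}(x,Sy)\le\nu\operatorname{dist}(x,Sx)+\|x-y\|,\quad\forall x,y\in C.$$

(v) $B:C\to H$ is *$\delta$-inverse strongly monotone*, where $\delta>0$, if $\langle x-y,Bx-By\rangle\ge\delta\|Bx-By\|^2$ for all $x,y\in C$.

For $B$ as in (v) and $0<\eta<2\delta$, the mapping $P_C(I-\eta B)$ is nonexpansive, because

$$\|(x-y)-\eta(Bx-By)\|^2\le\|x-y\|^2-\eta(2\delta-\eta)\|Bx-By\|^2.$$

By (2.1), its fixed point set is $VI(B,C)$.

**Definition 2.2.** The bifunction $f$ is

(i) *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

(ii) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$, which is weaker than (i);

(iii) *Lipschitz-type continuous* with constants $c_1,c_2>0$ if
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2,\quad\forall x,y,z\in C.$$

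**Lemma 2.3.** *Let $f$ be Lipschitz-type continuous and convex in its second variable, and put $L=\max\{2c_1,2c_2\}$. If $x\in C$, $\lambda>0$ and $w,z$ satisfy (1.2), then for every $p\in C$,*

$$\|z-p\|^2\le\|x-p\|^2-(1-\lambda L)\big(\|x-w\|^2+\|w-z\|^2\big)+2\lambda f(w,p).\tag{2.3}$$

*Proof.* Suppose that $m$ minimizes $\Phi=\varphi+\|\cdot-x\|^2$ over $C$, with $\varphi$ convex. For $y\in C$ and $0<s<1$,

$$\Phi(m)\le\Phi((1-s)m+sy)\le(1-s)\Phi(m)+s\Phi(y)-s(1-s)\|y-m\|^2.$$

Rearranging, dividing by $s$ and letting $s\to0$ gives $\Phi(m)+\|y-m\|^2\le\Phi(y)$. For the two problems in (1.2), this yields

$$\begin{aligned}
2\lambda f(x,w)+\|w-x\|^2+\|z-w\|^2&\le2\lambda f(x,z)+\|z-x\|^2,\\
2\lambda f(w,z)+\|z-x\|^2+\|p-z\|^2&\le2\lambda f(w,p)+\|p-x\|^2.
\end{aligned}$$

Add these inequalities and apply Definition 2.2(iii) to $x,w,z$. □

**Lemma 2.4.** *Let $K\subset H$ be nonempty and compact. If $z_n\rightharpoonup x$ and $\operatorname{dist}(z_n,K)\le\|z_n-x\|+o(1)$, then $x\in K$.*

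*Proof.* Choose a point of $K$ nearest to each $z_n$. Along a subsequence these points converge to some $y\in K$, so $\|z_n-y\|\le\|z_n-x\|+o(1)$. Since $\{z_n\}$ is bounded, squaring gives

$$\|x-y\|^2+2\langle z_n-x,x-y\rangle=\|z_n-y\|^2-\|z_n-x\|^2\le o(1).$$

The inner product tends to $0$, so $x=y$. □

## 3. Main Results

We impose the following conditions on the bifunction.

**Assumptions $\mathcal A$**

(A1) $f$ is pseudomonotone.

(A2) $f$ is Lipschitz-type continuous with constants $c_1,c_2$.

(A3) Each function $f(x,\cdot)$ is convex and subdifferentiable on $C$.

(A4) $f(x_n,y_n)\to f(x,y)$ whenever $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ in $C$.

By (A3) and (A4), the objectives in (1.2) are strictly convex, continuous and coercive on $C$. Hence their minimizers exist and are unique.

**Theorem 3.1.** *Suppose that $f$ satisfies Assumptions $\mathcal A$, that $T:C\to C$ is demicontractive with coefficient $\kappa$, that $S:C\to KC(C)$ is quasi-nonexpansive and satisfies condition (E), and that $B:C\to H$ is $\delta$-inverse strongly monotone. Suppose also that*

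$$\mathcal F=F(T)\cap F(S)\cap Sol(f,C)\cap VI(B,C)\neq\emptyset$$

*and that $Sp=\{p\}$ for $p\in\mathcal F$. Given a contraction $h:C\to C$ with constant $k\in(0,1)$ and a point $x_1\in C$, define*

$$\begin{cases}
w_n=\operatorname*{argmin}_{w\in C}\big[\lambda_nf(x_n,w)+\tfrac12\|w-x_n\|^2\big],\\
z_n=\operatorname*{argmin}_{z\in C}\big[\lambda_nf(w_n,z)+\tfrac12\|z-x_n\|^2\big],\\
y_n=\alpha_nz_n+\beta_nu_n+\gamma_nP_C(I-\mu_n(I-T))z_n+\zeta_nP_C(I-\eta_nB)z_n,\\
x_{n+1}=\sigma_nh(x_n)+(1-\sigma_n)y_n,
\end{cases}\tag{3.1}$$

*where $u_n\in Sz_n$ and*

(C1) $\sigma_n\in(0,1)$, $\sigma_n\to0$ *and* $\sum_n\sigma_n=\infty$;

(C2) $\lambda_n\in[a,b]\subset(0,1/L)$, *with* $L=\max\{2c_1,2c_2\}$;

(C3) $0<\mu_n\le1-\kappa$;

(C4) $\eta_n\in[d,e]\subset(0,2\delta)$;

(C5) $\alpha_n,\beta_n,\gamma_n,\zeta_n\ge a$ *and* $\alpha_n+\beta_n+\gamma_n+\zeta_n=1$.

*Then exactly one $q\in\mathcal F$ satisfies*

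$$\langle q-h(q),x-q\rangle\ge0,\quad\forall x\in\mathcal F.\tag{3.2}$$

*Moreover, $x_n\to q$ if and only if the following holds:*

(D) *whenever $z_n\rightharpoonup x^*$ along a subsequence on which $\dfrac{\mu_n}{\sigma_n}\|z_n-Tz_n\|^2$ is bounded, we have $Tx^*=x^*$.*

The statement in [14] has these hypotheses, and also requires that $f$ be monotone, that $\mu_n\to0$, and that the weights in (C5) be at most $b<1$. It asserts $x_n\to q$ without (D).

*Proof.* **Step 1: a descent inequality.** Put $v_n=P_C(I-\eta_nB)z_n$ and

$$r_n=\|x_n-w_n\|^2+\|w_n-z_n\|^2+\|z_n-u_n\|^2+\|z_n-v_n\|^2+\mu_n\|z_n-Tz_n\|^2.$$

With $c=\min\{1-bL,\ a^2(1-\kappa)\}>0$, we claim that

$$\|y_n-p\|^2\le\|x_n-p\|^2-c\,r_n,\quad\forall p\in\mathcal F.\tag{3.3}$$

Fix $p\in\mathcal F$. By (A1) we have $f(w_n,p)\le0$, so Lemma 2.3 gives

$$\|z_n-p\|^2\le\|x_n-p\|^2-c\big(\|x_n-w_n\|^2+\|w_n-z_n\|^2\big).\tag{3.4}$$

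Let $t_n=\kappa z_n+(1-\kappa)Tz_n$. Each of $u_n,v_n,t_n$ lies within distance $\|z_n-p\|$ of $p$. For $u_n$, this holds because $Sp=\{p\}$ gives $\|u_n-p\|\le\mathcal H(Sz_n,Sp)$. For $v_n$, it holds because $P_C(I-\eta_nB)$ is nonexpansive and fixes $p$. For $t_n$, demicontractivity gives

$$\|t_n-p\|^2=\kappa\|z_n-p\|^2+(1-\kappa)\big(\|Tz_n-p\|^2-\kappa\|z_n-Tz_n\|^2\big)\le\|z_n-p\|^2.$$

The point $(1-\mu_n)z_n+\mu_nTz_n$ already lies in $C$, so projecting it has no effect. Hence $y_n$ is the convex combination

$$y_n=\alpha_n'z_n+\beta_nu_n+\gamma_n't_n+\zeta_nv_n,\qquad\gamma_n'=\frac{\gamma_n\mu_n}{1-\kappa}\le\gamma_n,\quad\alpha_n'=\alpha_n+\gamma_n-\gamma_n'\ge a.$$

Apply (2.2) to $y_n-p$, keeping only the pairs that involve $z_n$:

$$\|y_n-p\|^2\le\|z_n-p\|^2-a^2\big(\|z_n-u_n\|^2+\|z_n-v_n\|^2+(1-\kappa)\mu_n\|z_n-Tz_n\|^2\big).$$

Together with (3.4), this proves (3.3).

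**Step 2: the point $q$.** Step 1 is valid for any starting point. For this step only, start the algorithm at an arbitrary point $x$ of the closed convex hull of $\mathcal F$. The terms $\|p\|^2$ cancel in (3.3), leaving a continuous affine inequality in $p$. So (3.3) also holds for $p=x$, and with $n=1$ this forces $r_1=0$. Thus $x=w_1=z_1=u_1=v_1=Tx$, and (2.3) reduces to $f(x,p)\ge0$ for all $p\in C$. Hence $x\in\mathcal F$.

It follows that $\mathcal F$ is closed and convex. By (2.1), condition (3.2) says that $q=P_{\mathcal F}h(q)$, and Banach's principle gives exactly one such $q$.

If $x_n\to q$, then $z_n\to q$ by (3.4), and (D) holds. From now on we assume (D) and prove the converse.

**Step 3: the recursion.** Put $g=h(q)-q$ and $\rho_n=1-(1-k)\sigma_n\in(0,1)$. We have

$$x_{n+1}-q-\sigma_ng=\sigma_n\big(h(x_n)-h(q)\big)+(1-\sigma_n)(y_n-q).\tag{3.5}$$

By (3.3), this gives $\|x_{n+1}-q\|\le\rho_n\|x_n-q\|+\sigma_n\|g\|$. Inductively, $\|x_n-q\|\le\max\{\|x_1-q\|,\|g\|/(1-k)\}$. So $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ and $\{h(x_n)\}$ are bounded.

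Now take squared norms in (3.5). On the left, expand and discard $\sigma_n^2\|g\|^2$. On the right, use the convexity of $\|\cdot\|^2$, (3.3) and $k^2\le k$. The result is

$$\|x_{n+1}-q\|^2\le\rho_n\|x_n-q\|^2+\sigma_n\Delta_n,\qquad\Delta_n=2\langle g,x_{n+1}-q\rangle-c(1-\sigma_n)\frac{r_n}{\sigma_n}.\tag{3.6}$$

**Step 4: $\limsup_n\Delta_n\le0$.** Suppose not. Then there are $\varepsilon>0$ and a subsequence on which $\Delta_n\ge\varepsilon$ and $z_n\rightharpoonup x^*\in C$. All limits in this step are taken along that subsequence.

The inner product in $\Delta_n$ is bounded and $\sigma_n\to0$, so $r_n/\sigma_n$ is bounded. In particular, $r_n\to0$. Since $\mu_n\|z_n-Tz_n\|\le\sqrt{r_n}$, each of $x_n,w_n,u_n,v_n,y_n$ differs from $z_n$ by a vector tending to $0$. The same is true of $x_{n+1}=y_n+\sigma_n(h(x_n)-y_n)$. We check that $x^*\in\mathcal F$.

* For $p\in C$, Lemma 2.3 gives $2\lambda_nf(w_n,p)\ge\|z_n-p\|^2-\|x_n-p\|^2\to0$. As $\lambda_n\ge a$,
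$$\liminf f(w_n,p)\ge0,\quad\forall p\in C.\tag{3.7}$$
By (A4), $x^*\in Sol(f,C)$.

* Condition (E) gives $\operatorname{dist}(z_n,Sx^*)\le\nu\|z_n-u_n\|+\|z_n-x^*\|$. By Lemma 2.4, $x^*\in Sx^*$.

* The set $K=\{P_C(I-\eta B)x^*:d\le\eta\le e\}$ is compact, and nonexpansiveness gives $\operatorname{dist}(z_n,K)\le\|z_n-v_n\|+\|z_n-x^*\|$. By Lemma 2.4, $x^*\in K$, so $x^*\in VI(B,C)$.

* Since $r_n/\sigma_n$ is bounded, (D) gives $Tx^*=x^*$.

Now (3.2) yields the contradiction

$$\varepsilon\le\lim2\langle g,x_{n+1}-q\rangle=2\langle g,x^*-q\rangle\le0.$$

**Step 5: conclusion.** Let $\varepsilon>0$. By Step 4, there is $N$ with $\Delta_n\le(1-k)\varepsilon$ for $n\ge N$. Then (3.6) gives

$$\|x_{n+1}-q\|^2-\varepsilon\le\rho_n\big(\|x_n-q\|^2-\varepsilon\big),\quad n\ge N.$$

Since $\sum\sigma_n=\infty$, we have $\prod_{n\ge N}\rho_n=0$. Hence $\limsup_n\|x_n-q\|^2\le\varepsilon$, and so $x_n\to q$. □

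Condition (D) concerns the iterates. The next result has hypotheses that can be checked in advance, and it is the replacement we propose for [14, Theorem 3.1].

**Theorem 3.2.** *In addition to the hypotheses of Theorem 3.1, suppose that $I-T$ is demiclosed at zero and that $\sigma_n/\mu_n\to0$. Then $\{x_n\}$ converges strongly to the unique solution $q\in\mathcal F$ of (3.2).*

*Proof.* Along a subsequence as in (D), we have $\|z_n-Tz_n\|^2=O(\sigma_n/\mu_n)\to0$. Demiclosedness gives $Tx^*=x^*$, so (D) holds. □

**Remark 3.3.**

(1) Theorem 3.2 allows $\mu_n\to0$, as required in [14]. One may take $\sigma_n=1/(n+1)$ and $\mu_n=(1-\kappa)/\sqrt n$. Constant $\mu_n$ is also allowed.

(2) The error in [14] occurs in the proof that $x^*\in F(T)$. Opial's strict inequality is applied there with the comparison point $P_C(I-\mu_{n_i}(I-T))x^*$. That point depends on $i$ and tends to $x^*$, so the two limits being compared are in fact equal.

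(3) Step 4 places $x^*$ in $F(S)\cap Sol(f,C)\cap VI(B,C)$ before it uses (D). The published statement is therefore correct when this intersection is contained in $F(T)$.

## 4. Application to Variational Inequalities

Let $A:C\to H$ be monotone and $L$-Lipschitz, with $L>0$, and put $f(x,y)=\langle Ax,y-x\rangle$. After completing the square, the first two lines of (3.1) become

$$w_n=P_C(x_n-\lambda_nAx_n),\qquad z_n=P_C(x_n-\lambda_nAw_n).\tag{4.1}$$

This bifunction need not satisfy (A4). For $A=I$ on $\ell^2$ and an orthonormal sequence $\{e_n\}$, we have $f(e_n,0)=-1$ although $e_n\rightharpoonup0$. Minty's argument [12] takes the place of (A4).

**Theorem 4.1.** *Let $A$ be as above, and let $T,S,B,h$ and the parameters be as in Theorem 3.1, with $VI(A,C)$ in place of $Sol(f,C)$. Generate $\{x_n\}$ by (4.1) and the last two lines of (3.1). Then (3.2) has a unique solution $q\in\mathcal F$, and $x_n\to q$ if and only if (D) holds. In particular, $x_n\to q$ if $I-T$ is demiclosed at zero and $\sigma_n/\mu_n\to0$.*

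*Proof.* Conditions (A1) and (A3) are immediate. Condition (A2) holds with $c_1=c_2=L/2$, since

$$f(x,z)-f(x,y)-f(y,z)=\langle Ax-Ay,z-y\rangle\le\tfrac L2\big(\|x-y\|^2+\|y-z\|^2\big).$$

The minimizers exist by (4.1). The only other use of (A4) was to deduce $x^*\in Sol(f,C)$ from (3.7).

Here monotonicity gives $f(w_n,p)\le\langle Ap,p-w_n\rangle$, so (3.7) implies $\langle Ap,p-x^*\rangle\ge0$ for all $p\in C$. Take $p=x^*+s(y-x^*)$ with $y\in C$ and $0<s<1$, divide by $s$, and let $s\to0$. This gives $\langle Ax^*,y-x^*\rangle\ge0$, as needed. The rest of the proofs of Theorems 3.1 and 3.2 is unchanged. □

## 5. Numerical Examples

In both examples we take $H=\mathbb R$, $C=[0,1]$ and

$$f=0,\quad B=0,\quad Sx=\{x\},\quad h\equiv1,\quad\alpha_n=\beta_n=\gamma_n=\zeta_n=\lambda_n=\tfrac14,\quad\eta_n=1.$$

These data meet the requirements of [14, Theorem 3.1] with $c_1=c_2=k=\frac12$, $\delta=1$, $a=\frac14$ and $b=\frac12$. We have $\mathcal F=F(T)$ and $w_n=z_n=u_n=x_n$, so (3.1) reduces to

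$$x_{n+1}=\sigma_n+(1-\sigma_n)\Big[\Big(1-\frac{\mu_n}4\Big)x_n+\frac{\mu_n}4Tx_n\Big].\tag{5.1}$$

**Example 5.1.** Let $T=0$. Then $T$ is demicontractive with $\kappa=0$, the mapping $I-T$ is demiclosed at zero, and $\mathcal F=\{0\}$. Choose $\sigma_n=1/(n+1)$ and $\mu_n=1/n$. Every hypothesis of [14, Theorem 3.1] holds, but (5.1) reads

$$x_{n+1}-\frac45=\Big(1-\frac5{4(n+1)}\Big)\Big(x_n-\frac45\Big).$$

Thus $x_n\to4/5\notin\mathcal F$ from every starting point, and the sequence is constant if $x_1=4/5$. The same data, with $A=0$, also refute Theorems 3.2 and 4.1 of [14].

More generally, take any $\sigma_n\in(0,1)$ and $\mu_n\in(0,1]$ with $\liminf\sigma_n/\mu_n>0$. Choose $M$ with $\mu_n\le M\sigma_n$ for all $n$, and put $m=4/(4+M)$. If $x_n\ge m$, then

$$x_{n+1}\ge\sigma_n+(1-\sigma_n)\Big(1-\frac{\mu_n}4\Big)m\ge\sigma_n+\Big(1-\sigma_n-\frac{M\sigma_n}4\Big)m=m.$$

So the sequence starting at $x_1=1$ stays away from $\mathcal F$ for every such choice of parameters.

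**Example 5.2.** Let $Tx=0$ for $x\le\frac12$ and $Tx=\frac12$ for $x>\frac12$. Then $F(T)=\{0\}$ and $|Tx|\le|x|$, so $T$ is demicontractive with $\kappa=0$. Letting $x$ decrease to $\frac12$ shows that $I-T$ is not demiclosed at zero.

If $x_n>\frac12$, then (5.1) expresses $x_{n+1}$ as a convex combination of $1$, $x_n$ and $\frac12$, with positive weight on $1$. Hence $x_{n+1}>\frac12$. Starting from $x_1=1$, the sequence therefore fails to converge to $0$, however $\sigma_n\in(0,1)$ and $\mu_n\in(0,1]$ are chosen.

**Remark 5.3.** Neither additional assumption in Theorem 3.2 can be omitted. By Example 5.1, if $\sigma_n/\mu_n$ has a limit in $[0,\infty]$, that limit must be $0$ for convergence to hold for all admissible data. By Example 5.2, no choice of these two parameter sequences makes up for dropping demiclosedness.
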